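# Minimax Confidence Bounds for All Multivariate Risk Measures from a Single Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, one transformation of the empirical distribution yields an upper confidence bound for every risk measure at once. We construct such a transformation in every dimension and determine the best possible width, assuming only bounded support. With $n$ samples and $L=\log(1/\delta)$, the minimax width is of order $((\log n)^{3/4}+\sqrt L)/\sqrt n$ in the plane and $n^{-1/d}+(L/n)^{1/(d-1)}$ for $d\ge3$. Consequently, a single distribution matches separate optimization of each risk measure, up to constants and at all confidence levels, exactly in dimensions one and three. For risk-averse measures it does so in every dimension. We find that rate too, including the factor $\sqrt{\log n}$ in the critical dimension four. The main construction rests on a closed-form operator in the plane.

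## 1. Introduction

Losses are often vectors: the positions of a portfolio, the members of a banking network, or the side effects of a treatment. A decision maker who has sampled such a vector may want to compare many risk attitudes and many ways of aggregating its coordinates. This calls for confidence bounds that hold for all of these choices simultaneously.

For scalar losses, Liang and Luo (2023) maximize the risk over a confidence ball around the empirical distribution. For the supremum distance, the maximizer does not depend on the risk measure. It is obtained by moving the lowest part of the sample to the top of the support. Every monotone risk measure is then bounded by one evaluation, with no further optimization and no Lipschitz constant. They leave the multivariate case open and suggest a multivariate DKW inequality as the tool.

That inequality controls orthants, whereas monotone risk measures depend on all lower sets. No DKW inequality holds for lower sets. If the true law is uniform on the antidiagonal of the square, the lower set generated by the sample has empirical mass one and true mass zero. It is therefore unclear how accurate a common solution can be.

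We answer this question up to constants for all sample sizes, dimensions and confidence levels. Our contributions are as follows.

**(1)** We give a closed-form planar version of the positive operator of Liang and Luo. Applying it at several scales, we build a finitely supported distribution that stochastically dominates an arbitrary unknown law on $[0,1]^d$ with probability $1-\delta$.

**(2)** We prove that its width is minimax optimal among common solutions, and we identify the price of using a common solution. The price is a constant factor for $d=1$ and $d=3$, a factor $(\log n)^{1/4}$ for $d=2$ at fixed confidence, and a power of $n$ for $d\ge4$ at high confidence.

**(3)** For risk-averse measures, we show that adding one atom to the empirical distribution is minimax optimal. This requires the sharp distribution-free rate of the empirical process over convex Lipschitz functions. In dimension four we prove that it is $\sqrt{\log n/n}$.

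### 1.1 Related Work

**Confidence bounds of risk measures.** Evaluating a functional at the edge of a confidence band goes back to Anderson (1969) for the mean. Thomas and Learned-Miller (2019) treat CVaR, Chandak et al. (2021) treat several functionals, and Liang and Luo (2023) treat all monotone risk measures. Mao et al. (2022) study suprema of ambiguity sets in univariate stochastic orders. For independent coordinates, the scalar construction can be applied to each marginal (Chen et al., 2016; Guo et al., 2019). We allow arbitrary dependence.

**Wasserstein methods.** Wasserstein balls give bounds through Lipschitz constants (Prashanth and Bhat, 2022) or through a separate optimization for each objective (Mohajerin Esfahani and Kuhn, 2018). The latter is our baseline. Light (2026) gives confidence statements for relaxed dominance between two sampled multivariate laws, which is a comparison problem.

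**Matching.** The exponent $3/4$ is classical for uniform points in the square (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989), and we use that theorem. For densities bounded above and below, shifting the sample by a bound on its $\infty$-Wasserstein error gives a dominating law (Shor and Yukich, 1991; García Trillos and Slepčev, 2015). For $d\ge3$ that shift has order $(\log n/n)^{1/d}$. We remove both the density assumptions and this logarithm.

**Convex test functions.** The entropy bound of Bronshtein (1976) gives the rate over convex Lipschitz functions for $d\ne4$. For $d=4$ it gives $\log n/\sqrt n$, the bound used by Chizat et al. (2020) and Hundrieser et al. (2022). To our knowledge, the sharp distribution-free order in that dimension is new.

Section 2 introduces notation. Section 3 formulates the problem and states the main theorem. Section 4 presents the operators, Section 5 the lower bounds, and Section 6 an application. Proofs are in the appendices.

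## 2. Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. from a law $F$ on $[0,1]^d$, with empirical law $F_n$. We write $\mu f=\int f\,d\mu$, $\mathbf 1=(1,\dots,1)$ and $\ell(x)=\sum_i x_i$. Lipschitz constants and the Wasserstein distance $W_1$ refer to the $\ell_1$ norm. The uniform law on the cube is $\lambda$, and $\lambda_n$ is the empirical law of $n$ uniform points. Constants $c,C>0$, including those hidden in $\asymp$, depend only on $d$. Put

$$
b_n=\begin{cases}n^{-1/2},&d=1,\\ \sqrt{\log n/n},&d=2,\\ n^{-1/d},&d\ge3,\end{cases}
\qquad
a_n=\begin{cases}n^{-1/2},&d\le3,\\ \sqrt{\log n/n},&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
$$

**Stochastic orders.** Points are ordered coordinatewise. A Borel set $D$ is *lower* if $x\le y\in D$ implies $x\in D$, and its complement is then *upper*. For measures of equal mass, $\mu\preceq\mu'$ means $\mu'(D)\le\mu(D)$ for all lower $D$. We then call $\mu'$ an *upward move* of $\mu$. Its *cost* is $\mu'\ell-\mu\ell$, and its *outflow* from $D$ is $\mu(D)-\mu'(D)$. We write $F\preceq_{\rm icx}G$ if $Ff\le Gf$ for all increasing convex $f$.

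**Fact 1** (Strassen, 1965). $F\preceq G$ if and only if there are $X\sim F$ and $Y\sim G$ with $X\le Y$. In that case $W_1(F,G)=G\ell-F\ell$.

**Fact 2** (Ajtai et al., 1984; Fournier and Guillin, 2015; Bobkov and Ledoux, 2021). For every $F$ and $n\ge2$, $\mathbb EW_1(F_n,F)\le Cb_n$. Also, $\mathbb EW_1(\lambda_n,\lambda)\ge cb_n$.

**Fact 3** (Shor, 1986; Leighton and Shor, 1989). For $n\ge2$ independent uniform points $V_i$ in the square and independent random signs $\varepsilon_i$,

$$
\mathbb E\sup_{D\text{ lower}}\Big|\sum_i\varepsilon_i1_D(V_i)\Big|\ \asymp\ n\,\mathbb E\sup_{D\text{ lower}}|(\lambda_n-\lambda)(D)|\ \asymp\ \sqrt n(\log n)^{3/4}.
$$

This is the up-right matching theorem, restated using Hall's theorem and symmetrization.

**Fact 4** (Gozlan et al., 2017). For compactly supported laws $G$ and $F$, the supremum of $(G-F)f$ over convex 1-Lipschitz $f$ equals the infimum of $W_1(G,H)$ over laws $H$ with $Hf\le Ff$ for all convex $f$.

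**Risk measures.** Let $\mathbf T$ be a real functional on compactly supported laws on $\mathbb R^d$.

- It is *monotone*, written $\mathbf T\in\mathcal M$, if $F\preceq G$ implies $\mathbf T(F)\le\mathbf T(G)$.
- It is *risk-averse*, written $\mathbf T\in\mathcal A$, if $F\preceq_{\rm icx}G$ implies $\mathbf T(F)\le\mathbf T(G)$.

Thus $\mathcal A\subset\mathcal M$. Let $\mathrm{Lip}(\mathbf T)\in[0,\infty]$ be the Lipschitz constant for $W_1$ over laws on $[0,2]^d$.

For example, $\rho(g(X))$ is monotone whenever $g$ is increasing and $\rho$ is a monotone scalar risk measure, such as VaR or RDEU. It is risk-averse if $g$ is also convex and $\rho$ is CVaR, a spectral risk measure, or an entropic risk measure with positive coefficient.

## 3. Multivariate Distribution Optimization Framework

### 3.1 Simultaneous Bounds and Common Solutions

A procedure for a class $\mathcal T$ outputs a value $U(\mathbf T)$ for each $\mathbf T\in\mathcal T$, possibly using randomization. It has *width $r$ at level $\delta$* if, for every $F$ on $[0,1]^d$, with probability at least $1-\delta$,

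$$
\mathbf T(F)\le U(\mathbf T)\le\mathbf T(F)+r\,\mathrm{Lip}(\mathbf T)\qquad\text{for all }\mathbf T\in\mathcal T. \tag{1}
$$

The left inequality is required even for discontinuous $\mathbf T$. The procedure is a *common solution* if $U(\mathbf T)=\mathbf T(G)$ for one data-dependent law $G$. Let $r_{\rm any}(\mathcal T)$ be the infimal width over all procedures, and $r_{\rm com}(\mathcal T)\ge r_{\rm any}(\mathcal T)$ the infimal width over common solutions.

Expectations of increasing functions belong to $\mathcal M$. By Fact 1, a common solution for $\mathcal M$ therefore satisfies (1) exactly when

$$
F\preceq G\quad\text{and}\quad G\ell-F\ell\le r. \tag{2}
$$

### 3.2 Ball-based Approach

Fact 2 and McDiarmid's inequality give a Wasserstein confidence ball of radius $C(b_n+\sqrt{L/n})$, where $L=\log(1/\delta)$. Maximizing each $\mathbf T$ over the laws on the cube in this ball gives

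$$
r_{\rm any}(\mathcal M)\le C\big(b_n+\sqrt{L/n}\big). \tag{3}
$$

The maximizer generally depends on $\mathbf T$.

The multivariate DKW ball is much larger. For $d\ge2$ and integer $k$, the density $1+\prod_i\sin(2\pi kx_i)$ has a CDF within $k^{-d}$ of the uniform CDF. Yet it changes the expectation of the increasing Lipschitz function $\ell(x)+(2\pi k)^{-1}\prod_i\sin(2\pi kx_i)$ by $c/k$. A radius $n^{-1/2}$ thus leaves an uncertainty of order at least $n^{-1/(2d)}$.

### 3.3 Minimax Width

**Theorem 3.1.** *Let $n\ge2$, $e^{-n}\le\delta\le1/4$ and $L=\log(1/\delta)$. Up to constants depending only on $d$, the minimax widths for monotone risk measures are as follows.*

| Dimension | $r_{\rm com}(\mathcal M)$ | $r_{\rm any}(\mathcal M)$ |
|---|---|---|
| $d=1$ | $\sqrt{L/n}$ | $\sqrt{L/n}$ |
| $d=2$ | $\big((\log n)^{3/4}+\sqrt L\big)/\sqrt n$ | $\big((\log n)^{1/2}+\sqrt L\big)/\sqrt n$ |
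| $d\ge3$ | $n^{-1/d}+(L/n)^{1/(d-1)}$ | $n^{-1/d}+\sqrt{L/n}$ |

*For risk-averse measures, $r_{\rm com}(\mathcal A)\asymp r_{\rm any}(\mathcal A)\asymp a_n+\sqrt{L/n}$ in every dimension.*

The upper bounds are (3), Theorem 4.3 and Corollary 4.5. The lower bounds are Theorem 5.1.

## 4. Closed-form Operators

The operators act on finitely supported measures of arbitrary mass. A cube $Q$ has side $h_Q$ and greatest corner $\mathrm{top}(Q)$.

Let $\mu$ have mass $M$ on a square $Q$, and let $\kappa>0$. Sort its atoms by their second coordinate. This represents $\mu$ as the image of Lebesgue measure on $(0,M]$ under a step function $x(t)=(a(t),b(t))$ with $b$ nondecreasing. For $t>\kappa$, define

$$
q(t)=\min\big\{s:\ |\{t'\le t:a(t')\le s\}|\ge\kappa\big\},\qquad y(t)=\big(\max\{a(t),q(t)\},\,b(t)\big).
$$

Let $\mu^\circ$ be the image of Lebesgue measure on $(\kappa,M]$ under $y$, and set

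$$
\mathbf P_\kappa\mu=\mu^\circ+\min\{\kappa,M\}\,\delta_{\mathrm{top}(Q)}.
$$

For unit atoms and integer $\kappa$, the $\kappa$ lowest points go to the top corner. Every other point slides right until $\kappa$ earlier input points lie to its lower left. This takes one sort and one heap.

**Theorem 4.1.** *$\mathbf P_\kappa\mu$ is an upward move of $\mu$ of cost at most $2\kappa h_Q$, and*

$$
\mu^\circ(D)\le(\mu(D)-\kappa)_+\quad\text{for every lower set }D. \tag{4}
$$

*It dominates every measure $H$ of mass $M$ on $Q$ with $\sup_{D\text{ lower}}|H(D)-\mu(D)|\le\kappa$. Among all measures with this property, it has the least cost.*

The two marginals of $\mathbf P_\kappa\mu$ are exactly the scalar positive operator applied to the marginals of $\mu$. Higher dimensions use two operators built from $\mathbf P_\kappa$.

**Theorem 4.2.** *Let $d\ge3$ and $\beta=1/(d-1)$, and let $\mu$ have mass $M$ on a cube $Q$. There are finitely supported upward moves $\mathbf S_\kappa\mu$ and $\mathbf R_\kappa\mu$ on $Q$, each of cost at most $Ch_Q\kappa^\beta M^{1-\beta}$, such that for every lower $D\not\ni\mathrm{top}(Q)$,*

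$$
\mathbf S_\kappa\mu(D)\le(\mu(D)-\kappa)_+,\qquad
\mathbf R_\kappa\mu(D)\le\big(\mu(D)-\sqrt{\kappa\mu(D)}\big)_+ .
$$

The antidiagonal example shows that the ball in Theorem 4.1 need not contain the true law. We therefore apply the operators inside nested cubes, from fine scales to coarse ones. In the plane, the cubes are chosen according to the local density of the sample.

**Theorem 4.3.** *Under the assumptions of Theorem 3.1, there is a finitely supported, data-dependent law $G$ on $[0,1]^d$ that satisfies (2) with probability at least $1-\delta$ for every $F$. Here $r$ is $C$ times the entry for $r_{\rm com}(\mathcal M)$ in the table.*

Reflecting the cube gives lower confidence bounds of the same width.

For risk-averse measures the transformation is simpler, and the difficulty lies in its calibration.

**Theorem 4.4.** *For $n\ge2$,*

$$
\sup_F\ \mathbb E\sup\{|(F_n-F)f|:f\text{ convex and 1-Lipschitz}\}\asymp a_n .
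$$

**Corollary 4.5.** *Let $p=\min\{1,C(a_n+\sqrt{L/n})\}$ with $C$ sufficiently large. Then $G=(1-p)F_n+p\,\delta_{(2,\dots,2)}$ is a common solution for $\mathcal A$ of width $O(a_n+\sqrt{L/n})$ at level $\delta$.*

## 5. Optimality of Confidence Bounds

**Theorem 5.1.** *Under the assumptions of Theorem 3.1:*

1. *$r_{\rm any}(\mathcal M)\ge c(b_n+\sqrt{L/n})$ and $r_{\rm any}(\mathcal A)\ge c(a_n+\sqrt{L/n})$.*
2. *If $d=2$, then $r_{\rm com}(\mathcal M)\ge c(\log n)^{3/4}/\sqrt n$.*
3. *If $d\ge3$, then $r_{\rm com}(\mathcal M)\ge c(L/n)^{1/(d-1)}$.*

Parts 2 and 3 apply to every law $G$ computed from the data, whether or not it is obtained by moving sample points.

**Remark 5.2.** Part 3 has a geometric explanation. The cube holds $n/L$ incomparable points at spacing of order $(L/n)^{1/(d-1)}$. If $F$ is uniform on them, the sample cannot rule out that any given atom is lighter by a constant factor. A common solution must guard against all these possibilities at once. For $d=4$ and $L=\sqrt n$, its width is $n^{-1/6}$, against $n^{-1/4}$ for separate optimization.

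## 6. Application to Risk-sensitive Decisions

Let $\mathbf T_\theta\in\mathcal M$ be the risk of a decision $\theta$ in an arbitrary set, which may be chosen after seeing the data. Let $G$ and $r$ be as in Theorem 4.3.

**Proposition 6.1.** *With probability at least $1-\delta$, every minimizer $\hat\theta$ of $\mathbf T_\theta(G)$ satisfies*

$$
\mathbf T_{\hat\theta}(F)\le\mathbf T_{\hat\theta}(G)\le\inf_\theta\{\mathbf T_\theta(F)+r\,\mathrm{Lip}(\mathbf T_\theta)\}.
$$

This follows by applying the left side of (1) to $\hat\theta$ and the right side to $\theta$. An ordinary finite-scenario optimization under $G$ thus certifies its own solution, and only the comparator's Lipschitz constant enters the guarantee. On the same event, every monotone risk constraint met under $G$ is met under $F$.

## 7. Conclusion

A single transformed empirical distribution bounds all monotone multivariate risk measures, and we have determined its optimal width in $n$ and $\delta$ for every dimension. The same is done for risk-averse measures, where the rates are faster.

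Our constants depend on $d$ and are not optimized, and the support is assumed bounded. The rates concern simultaneous inference over a whole class, so an individual risk measure may admit a narrower bound.

## Appendix A. Proofs for the Operators

Dyadic cubes of a given side are taken half-open so that they partition the closed unit cube. Mass assigned to a cube is moved within its closure.

### A.1 Proof of Theorem 4.1

The move is upward because $y(t)\ge x(t)$. Let $S=\{t>\kappa:y(t)\in D\}$. If $S$ is empty, (4) holds. Otherwise let $t_0=\inf S$.

For $t\in S$, the set of $t'\le t$ with $a(t')\le q(t)$ has measure at least $\kappa$. Each such $t'$ satisfies $x(t')\le y(t)$, so $x(t')\in D$. Letting $t\to t_0$ within $S$ gives $|\{t'\le t_0:x(t')\in D\}|\ge\kappa$. Also $x(t)\in D$ for all $t\in S$. Hence $\mu(D)\ge\kappa+|S|$, which is (4).

Domination of $H$ follows from (4) when $\mathrm{top}(Q)\notin D$. Otherwise both measures give $D$ mass $M$.

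For $i=1,2$, the set $\{t>\kappa:y_i(t)\le s\}$ is, up to a null set, $\{t:x_i(t)\le s\}$ with its first $\kappa$ units removed. Thus, for $s<\mathrm{top}(Q)_i$,

$$
\mathbf P_\kappa\mu(x_i\le s)=(\mu(x_i\le s)-\kappa)_+ .
$$

Integrating in $s$ bounds the cost by $2\kappa h_Q$. The same $i$-th marginal is attained by a member of the ball, namely the one that sends the $\min\{\kappa,M\}$ units with smallest $i$-th coordinate to the top. Any measure dominating the ball therefore has both coordinate means at least as large. ∎

### A.2 Proof of Theorem 4.2

**The operator $\mathbf S_\kappa$.** If $M\le\kappa$, send everything to $\mathrm{top}(Q)$. Otherwise let $m=\lceil(M/\kappa)^\beta\rceil$. Round the last $d-2$ coordinates up to a grid of mesh $h_Q/m$, giving $m^{d-2}$ planar slices. Apply $\mathbf P_\kappa$ in each slice, but send its first $\kappa$ units to $\mathrm{top}(Q)$.

The claimed inequality follows from (4) and $\sum_j(z_j-\kappa)_+\le(\sum_jz_j-\kappa)_+$ for $z_j\ge0$. The cost is at most $Ch_Q(M/m+\kappa m^{d-2})\le Ch_Q\kappa^\beta M^{1-\beta}$.

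**The operator $\mathbf R_\kappa$ for $d\ge4$.** Set

$$
\mathbf R_\kappa\mu=\sum_{j\ge0}2^{-j-1}\mathbf S_{4^{j+1}\kappa}\mu .
$$

Let $z=\mu(D)$. If $z\le4\kappa$, every term empties $D$. If $4^j\kappa<z\le4^{j+1}\kappa$, all terms of index at least $j$ do, so the outflow is at least $2^{-j}z\ge\sqrt{\kappa z}$. The costs are summable because $\beta<1/2$.

**The operator $\mathbf R_\kappa$ for $d=3$.** Here the preceding sum would lose a logarithm. We instead average over tilted planes, using the energy argument for projections of Kaufman (1968).

We prove a cost bound $Ah_Q\sqrt{\kappa M}$ by induction on $\lceil\log_{16}(M/\kappa)\rceil$. Rescale so that $Q=[0,1]^3$ and $M=1$. Let $c_0\in(0,1]$ be the absolute constant in (5) below. Choose a power of two $w$ with $4\sqrt\kappa/c_0\le w<8\sqrt\kappa/c_0$. If $w\ge1$, send everything to the top, at cost at most $C\sqrt\kappa$. This covers the base case.

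Otherwise call a dyadic cube $R$ *heavy* if $\mu(R)>16h_R^2$. Subdivide $Q$, stopping at heavy cubes and at cubes of side $w$. Call the resulting partition $\Pi$. Every dyadic cube $R$ containing a member of $\Pi$ has $\mu(R)\le64h_R^2$, since it or its parent is not heavy.

For a lower set $D\not\ni\mathbf 1$, write $z=\mu(D)=z_1+z_2$. Here $z_1$ is the mass of $D$ in heavy cubes of $\Pi$ whose top is outside $D$. We define two moves of $\mu$, neither depending on $D$.

*Inner move.* Apply $\mathbf R_{16\kappa}$, available by induction, in each heavy cube of $\Pi$. Since $h_R\le\sqrt{\mu(R)}/4$, the cost is at most $A\sum_Rh_R\sqrt{16\kappa\mu(R)}\le A\sqrt\kappa$. By subadditivity, the outflow is at least $\min\{z_1,4\sqrt{\kappa z_1}\}$.

*Outer move.* For $\theta\in\{w,2w,\dots,1\}^2$, put $\pi(x)=x_3-\theta_1x_1-\theta_2x_2$ and $H_j=\{\pi=jw\}$. Each plane $H_j$ is the graph of an increasing function of $(x_1,x_2)$.

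For $R\in\Pi$, let $m_R=h_R/w$, and let $J_R$ consist of the $m_R$ smallest integers $j$ with $jw\ge\pi(\mathrm{top}(R))$. For each $j\in J_R$, move the fraction $m_R^{-2}$ of $\mu|_R$ to the point of $H_j$ vertically above $\mathrm{top}(R)$. This costs at most $\sum_R4h_R\mu(R)/m_R=4w$.

On each of the at most $C/w$ planes used, apply $\mathbf P_{w^2}$ in the coordinates $(x_1,x_2)$, sending the first $w^2$ units to $(1,1,2)$. This costs at most $Cw$ in total. Finally replace each point $x$ by $x\wedge\mathbf 1$, and average the result over $\theta$. This is an upward move on $Q$ of cost at most $Cw$. We claim that its outflow is at least

$$
c_0\min\{z_2,\,w\sqrt{z_2}\}. \tag{5}
$$

Put $z_R=\mu(R\cap D)$ and $\alpha_j=\sum_{R:j\in J_R}z_R/m_R^2$. Applying (4) to the lower set $\{x:x\wedge\mathbf 1\in D\}$ on each plane shows that the outflow for a fixed $\theta$ is at least $\sum_j\min\{w^2,\alpha_j\}$.

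Let $\mathcal R\subset\Pi$ consist of the non-heavy cubes and the heavy cubes with top in $D$. Put $\gamma_j=\sum_{R\in\mathcal R:j\in J_R}z_R/m_R$, so that $\sum_j\gamma_j=z_2$. If a heavy cube contributes to $\gamma_j$, then $\alpha_j\ge\mu(R)/m_R^2\ge w^2$. Otherwise all contributing cubes have $m_R=1$, and $\alpha_j\ge\gamma_j$. By Cauchy–Schwarz, the outflow is therefore at least

$$
\sum_j\frac{w^2\gamma_j}{w^2+\gamma_j}\ \ge\ \frac{w^2z_2^2}{w^2z_2+\sum_j\gamma_j^2}. \tag{6}
$$

For $R,R'\in\mathcal R$, let $h=\max\{h_R,h_{R'}\}$, $v=\mathrm{top}(R)-\mathrm{top}(R')$ and $\rho=\max\{h,\|v\|_\infty\}$. If $J_R$ meets $J_{R'}$, then $|\pi(v)|\le h$. This has probability at most $9h/\rho$ over $\theta$. Indeed, if $\rho>4h$, it forces $|v_1|$ or $|v_2|$ to be at least $\rho/4$. The corresponding slope is then confined to an interval of length $8h/\rho$, and the grid mesh is $w\le h/\rho$.

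Since $|J_R\cap J_{R'}|/(m_Rm_{R'})\le w/h$, we obtain

$$
\mathbb E_\theta\sum_j\gamma_j^2\le9w\sum_{R,R'\in\mathcal R}\frac{z_Rz_{R'}}{\rho(R,R')}.
$$

For fixed $R$ and $s\le1$, the cubes $R'$ with $\rho\le s$ lie in boundedly many dyadic cubes of side in $[s,2s)$. Their total mass is thus at most $Cs^2$, and this bound is trivial for $s>1$. Hence

$$
\sum_{R'\in\mathcal R}\frac{z_{R'}}{\rho(R,R')}\le\int_0^\infty\frac{\min\{Cs^2,z_2\}}{s^2}\,ds\le C\sqrt{z_2}.
$$

So $\mathbb E_\theta\sum_j\gamma_j^2\le Cwz_2^{3/2}$, and Jensen's inequality in (6) proves (5).

*Combination.* Average the inner and outer moves, and then apply $\mathbf S_{4\kappa/c_0^2}$. By subadditivity and the choice of $w$, the average has outflow at least $\frac12\min\{c_0z,4\sqrt{\kappa z}\}$. This is at least $\sqrt{\kappa z}$ when $z\ge4\kappa/c_0^2$. For smaller $z$, the last operator empties $D$. The total cost is at most $(A/2+C)\sqrt\kappa$, so a large constant $A$ closes the induction. ∎

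## Appendix B. Proof of Theorem 4.3

For $d=1$, take the CDF $(F_n(x)-\sqrt{\log(2/\delta)/(2n)})_+$ for $x<1$, as in Liang and Luo (2023), and use the DKW inequality.

For $d\ge2$, we construct $G$ as an upward move of the empirical law of the sample, or of half of it. We bound its cost deterministically and show that $F\preceq G$ with probability at least $1-\delta$. Hoeffding's inequality for the empirical mean of $\ell$ then gives (2), after halving $\delta$.

### B.1 The plane

Let $m=\lfloor n/2\rfloor$, $L'=\log(n/\delta)$ and $B=(\log n)^{3/4}+\sqrt{L'}$. If $L'>m/4$, output $\delta_{\mathbf 1}$. Otherwise choose a dyadic $w$ with $L'\le mw^2<4L'$, and call dyadic squares of side $w$ *cells*.

**Step 1: a reference measure.** Let $\nu$ be $\lambda$ plus the empirical law of the first $m$ samples. There are at most $m$ cells, each of area at least $L'/m$. By Chernoff's bound, with probability at least $1-\delta/2$, we have $F(Q)\le C\nu(Q)$ for every cell $Q$, and hence for every union of cells. Condition on a first half with this property. Let $N_Q$ count the next $m$ samples in $Q$.

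**Step 2: nested partitions.** We use a Calderón–Zygmund decomposition with Whitney squares. Let $3Q$ be the union of $Q$ and the dyadic squares of the same size touching it. A cell is *$i$-good* if $\nu(3Q)\le4^i|Q|$ for every dyadic $Q$ containing it.

Construct $\Pi_i$ from the unit square by splitting $Q$ whenever $h_Q>w$ and $3Q$ contains an $i$-good cell. Since $\nu$ has mass two, $\Pi_0$ is the unit square. Each $\Pi_{i+1}$ refines $\Pi_i$, and $\Pi_i$ consists of cells once $4^i\ge2/w^2$.

A square is *cut* by a lower set $D$ if its least corner is in $D$ and its top is not. We need three properties.

(a) $\nu(R)\le4^{i+1}|R|$ for $R\in\Pi_i$.

(b) The members of $\Pi_i$ that are not cells have total area at most $C4^{-i}$.

(c) For $Q\in\Pi_i$ and any lower $D$, the cut squares $R\in\Pi_{i+1}$ inside $Q$ satisfy $\sum h_R\le Ch_Q$.

Property (a) is clear for the unit square. Otherwise the parent of $R$ lies in $3Q'$ for some square $Q'$ of the parent's size that contains an $i$-good cell.

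For (b), these members contain no $i$-good cell. Every cell that is not $i$-good lies in $3Q'$ for a dyadic $Q'$ with $\nu(Q')>4^i|Q'|/9$. The maximal such $Q'$ are disjoint and have total area at most $18\cdot4^{-i}$.

Property (c) is trivial if there is no $(i+1)$-good cell. Otherwise let $\rho(x)$ be $w$ plus the $\ell_\infty$ distance from $x$ to those cells. The splitting rule gives $h_R\le\rho\le5h_R$ on the closure of each $R\in\Pi_{i+1}$.

For a cut $R$, let $p_R$ be the point where its increasing diagonal leaves $D$, and put $u_R=(p_R)_1-(p_R)_2$. No $p_R$ is strictly below another in both coordinates, because $D$ is lower. Hence $\|p_R-p_{R'}\|_\infty\le|u_R-u_{R'}|$.

Let $I_R=[u_R-h_R/4,u_R+h_R/4]$. If $I_R$ meets $I_{R'}$ and $h_{R'}\le h_R$, then $\|p_R-p_{R'}\|_\infty\le h_R/2$. Since $\rho$ is 1-Lipschitz for $\ell_\infty$, this gives $h_{R'}\ge h_R/10$. The squares are disjoint, so the intervals $I_R$ have bounded overlap. They all lie in an interval of length $3h_Q$, which proves (c).

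**Step 3: deviations.** Fix $Q\in\Pi_i$ that is not a cell. Its *children* are the members $R$ of $\Pi_{i+1}$ inside it. Put $\xi_R=N_R-mF(R)$ and $\sigma=2^ih_Q\sqrt m$. Then $L'\le\sigma^2\le Cm$ by (b). We claim that, with probability at least $1-\delta/2$, for all such $(i,Q)$ and all lower $D$,

$$
\sum_{R:\,\mathrm{top}(R)\in D}\xi_R\ \le\ \kappa_{i,Q}:=CB\,2^ih_Q\sqrt m . \tag{7}
$$

There are at most $Cn^2$ pairs consisting of an index and a square, so the union bounds below require only deviation parameters of order $L'$.

By (a) and Bernstein's inequality, $|\xi_R|\le C2^ih_R\sqrt{mL'}$ for all children. Unless $R$ is cut, the indicator of $\mathrm{top}(R)\in D$ equals $|R\cap D|/|R|$. By (c), the left side of (7) is therefore at most $Z+C\sigma\sqrt{L'}$, where

$$
Z=\sup_D\Big|\sum_R\xi_R\frac{|R\cap D|}{|R|}\Big|.
$$

Replace each sample in $Q$ by an independent uniform point of the child containing it. These points have density at most $C4^i$. For a finite set $S$, let $\Psi(S)=\mathbb E_\varepsilon\sup_D|\sum_{x\in S\cap D}\varepsilon_x|$. Jensen's inequality and symmetrization bound $\mathbb EZ$ by twice the expectation of $\Psi$ at the replaced points.

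The function $\Psi$ increases when points are added. A Poisson variable of mean $m$ is at least $m$ with probability at least $1/2$, so Poissonizing the sample size loses at most a factor two. We may then add points to obtain a homogeneous Poisson process on $Q$ with $N$ points, where $\mathbb EN=C\sigma^2$. Fact 3, Cauchy–Schwarz and Jensen give

$$
\mathbb EZ\le C\,\mathbb E\big[\sqrt N\log^{3/4}(N+e)\big]\le C\sigma(\log n)^{3/4}.
$$

Now $Z$ is the supremum of a centered empirical sum over $[0,1]$-valued functions, with total variance at most $v=mF(Q)\le C\sigma^2$. By Bousquet (2002), $Z\le2\mathbb EZ+C(\sqrt{vt}+t)$ with probability at least $1-e^{-t}$. Taking $t=CL'$ proves (7).

**Step 4: the transformation.** Working from fine partitions to coarse ones, define for $Q\in\Pi_i$

$$
\mu_{i,Q}=\begin{cases}N_Q\,\delta_{\mathrm{top}(Q)},&Q\text{ a cell},\\ \mathbf P_{\kappa_{i,Q}}\big(\sum_{R\text{ child}}\mu_{i+1,R}\big),&\text{otherwise}.\end{cases}
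$$

On the event (7), we claim that $\mu_{i,Q}(D)\le mF(D\cap Q)$ whenever $\mathrm{top}(Q)\notin D$. This is clear for cells. Inductively, a child with top outside $D$ contributes at most $mF(D\cap R)$. A child with top in $D$ contributes $N_R=mF(D\cap R)+\xi_R$. The claim follows from (7) and (4).

Thus $G=\mu_{0,[0,1]^2}/m$ dominates $F$. By Theorem 4.1 and (b), its cost is at most

$$
2w+\frac2m\sum_{i,Q}\kappa_{i,Q}h_Q\le2w+\frac{CB}{\sqrt m}\sum_{i\ge0}2^i4^{-i}\le C\,\frac{(\log n)^{3/4}+\sqrt L}{\sqrt n}.\qquad∎
$$

### B.2 Dimension at least three

Let $2^{Jd}\le n<2^{(J+1)d}$, and consider dyadic cubes of side at least $2^{-J}$. A cube $Q$ of side $2^{s-J}$ has *height* $s$ and weight $k_Q=2^{s/2}$. Its children are its $2^d$ dyadic subcubes. Let $N_Q$ count the samples in $Q$. For a disjoint family $E$ of proper subcubes, let $N_E=\sum_{R\in E}N_R$, and let $\mathrm{anc}(E)$ be the set of strict ancestors of its members.

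**Step 1: one event for all families.** Put $Z_R=(\sqrt{N_R}-\sqrt{nF(R)})_+^2$. Chernoff's bound gives $\Pr(Z_R>t)\le e^{-t}$, so $\mathbb Ee^{Z_R/2}\le2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), and $Z_R$ increases with $N_R$. Hence $\mathbb E\exp(\sum_EZ_R/2)\le2^{|E|}$.

There are at most $2^{2^dm}$ ancestor-closed sets of $m$ cubes, since each is encoded by listing the children retained at every node. Each is $\mathrm{anc}(E)$ for at most $2^{2^dm}$ families $E$, all of size at most $2^dm$. By a union bound, for a large constant $C_0$, with probability at least $1-\delta$,

$$
\sum_{R\in E}Z_R\le C_0|\mathrm{anc}(E)|+2L\quad\text{for every }E. \tag{8}
$$

**Step 2: a deterministic consequence.** We show that (8) implies

$$
N_E-n\sum_{R\in E}F(R)\le\sqrt{8LN_E}+C_1\Big(\sum_{R\in E}N_R^{3/5}+K\Big),\qquad K=\sum_{Q\in\mathrm{anc}(E)}k_Q. \tag{9}
$$

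Empty cubes can be discarded. Let $E_j=\{R\in E:2^j\le N_R<2^{j+1}\}$ and $m_j=|E_j|$. Separating ancestors of height at most $4j$ from the rest gives

$$
|\mathrm{anc}(E_j)|\le4jm_j+4^{-j}K.
$$

Put $e_j=(\sum_{E_j}Z_R-C_0|\mathrm{anc}(E_j)|)_+$. Applying (8) to the union of the groups with $e_j>0$ gives $\sum_je_j\le2L$. Since $N_R-nF(R)\le2\sqrt{N_RZ_R}$, Cauchy–Schwarz bounds the contribution of $E_j$ to the left side of (9) by

$$
2\sqrt{N_{E_j}e_j}+C\Big(m_j\sqrt{j2^j}+\sqrt{2^{-j}m_jK}\Big)\le2\sqrt{N_{E_j}e_j}+C\big(m_j2^{3j/5}+2^{-j}K\big).
$$

Summing over $j$ and applying Cauchy–Schwarz again proves (9).

**Step 3: the transformation.** At height zero, set $\mu_Q=N_Q\delta_{\mathrm{top}(Q)}$. At a larger cube $Q$, first move mass $\min\{N_R,2C_1N_R^{3/5}\}$, taken proportionally from $\mu_R$, to $\mathrm{top}(Q)$ for every child $R$. Then apply $\mathbf S_{2C_1k_Q}$ to the sum of the resulting measures, obtaining $\mu_Q$. Let $\mu$ be the measure at the unit cube, and set

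$$
G=\mathbf R_{64L}\mu/n .
$$

**Step 4: domination.** Assume (8), and let $D\not\ni\mathbf 1$ be a lower set with $\mu(D)>0$. Let $\mathcal Q$ consist of the cubes $Q$ such that $\mathrm{top}(Q')\notin D$ and $\mu_{Q'}(D)>0$ for every dyadic $Q'\supseteq Q$. These have positive height. Let $E$ consist of the children $R$ of members of $\mathcal Q$ with $\mathrm{top}(R)\in D$ and $N_R>2C_1N_R^{3/5}$. The cubes of $E$ are disjoint and lie in $D$, and $\mathrm{anc}(E)\subseteq\mathcal Q$.

Unrolling the construction with Theorem 4.2 gives

$$
\mu(D)\le y:=N_E-2\Gamma,\qquad\Gamma=C_1\Big(\sum_{R\in E}N_R^{3/5}+\sum_{Q\in\mathcal Q}k_Q\Big).
$$

By (9) and $\Gamma-4\sqrt{L\Gamma}\ge-4L$,

$$
nF(D)\ge y+\Gamma-\sqrt{8L(y+2\Gamma)}\ge y-\sqrt{8Ly}-4L .
$$

Hence $\sqrt{\mu(D)}\le\sqrt{nF(D)}+4\sqrt L$. Theorem 4.2 now gives

$$
nG(D)\le\big(\mu(D)-8\sqrt{L\mu(D)}\big)_+\le nF(D).
$$

The cases $\mu(D)=0$ and $\mathbf 1\in D$ are immediate, so $F\preceq G$.

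**Step 5: cost.** Before division by $n$, the initial rounding costs at most $dn2^{-J}$. By Hölder's inequality, the transfers from children of side $2^{-j}$ cost at most $C2^{-j}2^{2jd/5}n^{3/5}$. Since $2d/5>1$, their sum over $j\le J$ is at most $Cn^{1-1/d}$.

Similarly, the operators $\mathbf S$ on cubes of side $2^{-j}$ cost at most

$$
C2^{-j}\,2^{(J-j)\beta/2}\,2^{jd\beta}n^{1-\beta}=C2^{(J+j)\beta/2}n^{1-\beta}.
$$

These also sum to at most $Cn^{1-1/d}$. The last operator costs at most $CL^\beta n^{1-\beta}$. Dividing by $n$ finishes the proof. ∎

## Appendix C. Proofs for Risk-averse Measures

### C.1 Upper bound in Theorem 4.4

Normalize $f(0)=0$. By symmetrization, it suffices to bound $\mathbb E\sup_f\frac1n\sum_ig_if(x_i)$ for fixed points $x_i$ in the cube and independent standard Gaussians $g_i$. Let $\mu$ be the empirical law of these points.

By Brenier (1991), the gradient of some convex $\varphi$ pushes $\lambda$ to $\mu$. Let $u(x)=\sup_{y\in[0,1]^d}(x\cdot y-\varphi(y))$, shifted so that $u(0)=0$. Then $\partial u(x)\subseteq[0,1]^d$, and $\partial u(x)$ has volume at least $\mu(\{x\})$. Define

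$$
v_f=f+u+\tfrac12\|\cdot\|_2^2,
$$

and let $v_f^*$ be its convex conjugate. For the atoms $x$ of $\mu$, the sets $\partial v_f(x)$ lie in $[-1,3]^d$ and are disjoint by strict convexity. Each contains a translate of $\partial u(x)$.

For $y\in\partial v_f(x)$, the Fenchel–Young inequality gives $v_{f'}^*(y)-v_f^*(y)\ge f(x)-f'(x)$. Integrate the squared positive parts, and then exchange $f$ and $f'$. This yields

$$
\|f-f'\|_{L^2(\mu)}\le\|v_f^*-v_{f'}^*\|_{L^2([-1,3]^d)}. \tag{10}
$$

Such comparisons of conjugate potentials appear in Delalande and Mérigot (2023). Here, adding $u$ makes the right side a Lebesgue norm for every $\mu$. We finish with a Fourier argument like that for planar matching (Bobkov and Ledoux, 2021).

The functions $v_f^*$ have 1-Lipschitz gradients in the Euclidean norm and are uniformly bounded on $[-2,4]^d$. Multiply them by a fixed smooth cutoff that equals one on $[-1,3]^d$ and is supported in $(-2,4)^d$. Their real Fourier coefficients then satisfy

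$$
\sum_{k\in\mathbb Z^d}(1+|k|)^4c_k(f)^2\le C.
$$

Let $\mathbf c(f)$ be the vector of coefficients with $|k|\le n^{1/d}$. By (10),

$$
\|f-f'\|_{L^2(\mu)}\le\|\mathbf c(f)-\mathbf c(f')\|_2+\tau,\qquad\tau=Cn^{-2/d}.
$$

On a maximal $2\tau$-separated subset of the class in $L^2(\mu)$, distances are therefore at most $2\|\mathbf c(f)-\mathbf c(f')\|_2$. Apply the Sudakov–Fernique inequality on that subset, and Cauchy–Schwarz to the approximation error. We obtain

$$
\mathbb E\sup_f\frac1n\sum_ig_if(x_i)\le\frac C{\sqrt n}\Big(\sum_{|k|\le n^{1/d}}(1+|k|)^{-4}\Big)^{1/2}+2\tau\le Ca_n .\qquad∎
$$

### C.2 Lower bound in Theorem 4.4

Let $Z=\lambda_n-\lambda$. We prove the stronger statement

$$
\mathbb E\sup\{|Zf|:f\text{ increasing, convex and 1-Lipschitz}\}\ge ca_n. \tag{11}
$$

The function $\ell$ gives the bound $c/\sqrt n$. This settles $d\le3$ and bounded $n$.

Suppose $g\in C_c^\infty((0,1)^d)$ has $\|D^2g\|\le1$ in operator norm. Then $g+\frac12\|x\|_2^2+C\ell$ is increasing and convex on the cube, with bounded gradient. It extends to $\mathbb R^d$ as the supremum of its tangent planes. The added function is fixed and contributes only $O(n^{-1/2})$. It thus suffices to find a sample-dependent $g$ of this kind with $\mathbb E|Zg|\ge ca_n$.

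For $d\ge5$, divide the cube into at least $2n$ cells of side $h\asymp n^{-1/d}$. Put a nonnegative bump of height $ch^2$ on every empty cell. Then $|Zg|\ge ch^2$.

For $d=4$, we adapt the stopping construction of Ajtai et al. (1984). Fix $\psi\in C_c^\infty((0,1)^4)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $J=\lfloor\log_{16}n\rfloor\ge1$. For a dyadic cube $Q$ of side $2^{-j}$, where $1\le j\le J$, let $\psi_Q$ be $\psi$ with its argument rescaled to $Q$. Put $e_Q=|Q|^{-1/2}\psi_Q$ and $\xi_Q=\sqrt n\,Ze_Q$, so that $\mathbb E\xi_Q^2=1$.

For $Q'\subseteq Q$ we have $|\langle e_Q,e_{Q'}\rangle|\le C(|Q'|/|Q|)^{1/2}$. Thus a sum $v=\sum\alpha_Qe_Q$ over $m$ nested cubes, with $|\alpha_Q|\le1$, satisfies $\|v\|_2^2\le Cm$ and $\|v\|_\infty^2\le Cn$. Consequently,

$$
\mathbb E\Big(\sum\alpha_Q\xi_Q\Big)^4\le3\|v\|_2^4+\|v\|_4^4/n\le Cm^2. \tag{12}
$$

For a small constant $\eta$, let

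$$
g_j=\eta J^{-1/2}\sum_{2^{-j}\le h_Q\le1/2}\xi_Qh_Q^2\psi_Q .
$$

Call $Q$ *active* if $\sup_{Q'}\|D^2g_j\|\le1$ for every dyadic $Q'\supseteq Q$ of side $2^{-j}$ with $j\ge1$. Let $g$ be the sum defining $g_J$, restricted to active cubes. At each point, the active cubes containing it form an initial segment of its dyadic chain. Hence $\|D^2g\|\le1$.

Fix $Q$ and $x\in Q$, and let $Q_j\ni x$ have side $2^{-j}$. By (12), $D^2g_j(x)-D^2g_i(x)$ has $L^4$ norm at most $C\eta\sqrt{(j-i)/J}$. Dyadic chaining in $j$ bounds the $L^4$ norm of $\max_j\|D^2g_j(x)\|$ by

$$
C\eta\sum_{2^k\le J}(J/2^k)^{1/4}(2^k/J)^{1/2}\le C\eta .
$$

The oscillation of $D^2g_j$ on $Q_j$ is at most

$$
C\eta J^{-1/2}\sum_{i\le j}2^{i-j}|\xi_{Q_i}|\le C\eta J^{-1/2}\max_{i\le J}|\xi_{Q_i}|.
$$

The last expression has second moment at most $C\eta^2$. So $Q$ is inactive with probability at most $C\eta^2$. By (12) and Cauchy–Schwarz, $\mathbb E[\xi_Q^21_{Q\text{ active}}]\ge1/2$ for small $\eta$. Since $h_Q^2=|Q|^{1/2}$,

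$$
\mathbb E\,Zg=\frac{\eta}{\sqrt{Jn}}\sum_Q|Q|\,\mathbb E[\xi_Q^21_{Q\text{ active}}]\ge\frac\eta2\sqrt{J/n}.\qquad∎
$$

### C.3 Proof of Corollary 4.5

By Theorem 4.4 and McDiarmid's inequality, with probability at least $1-\delta$, all convex 1-Lipschitz $f$ satisfy $|(F_n-F)f|\le\eta:=C(a_n+\sqrt{L/n})$. Take $p=\min\{1,2\eta\}$.

Let $f$ be increasing and convex, and put $\Delta=f(2\cdot\mathbf 1)-f(\mathbf 1)$. On the cube, the coordinates of its subgradients lie between $0$ and $f(2\cdot\mathbf 1)-f(0)\le2\Delta$. Thus $f$ agrees there with a convex $2\Delta$-Lipschitz function, and $Ff\le F_nf+2\eta\Delta$. Also $Gf\ge F_nf+p\Delta$. Hence $F\preceq_{\rm icx}G$, the case $p=1$ being trivial.

By Fact 4, there is $H\preceq_{\rm icx}F$, supported in the cube, with $W_1(F_n,H)\le2\eta$. Since $W_1(G,F_n)\le2dp$, every $\mathbf T\in\mathcal A$ satisfies

$$
\mathbf T(G)\le\mathbf T(H)+C\eta\,\mathrm{Lip}(\mathbf T)\le\mathbf T(F)+C\eta\,\mathrm{Lip}(\mathbf T).\qquad∎
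$$

## Appendix D. Proof of Theorem 5.1

Consider a procedure of width $r$. Write $U(f)$ for its bound on the expectation of $f$.

**Two points.** Let the first coordinate be Bernoulli with mean $\frac12\pm\eta$, where $\eta\le1/4$, and let the other coordinates vanish. If $r<2\eta$, then $U(\ell)$ distinguishes the two laws with both errors at most $\delta$. Data processing for relative entropy gives

$$
Cn\eta^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/4 .
$$

Therefore $r\ge c\sqrt{L/n}$. In particular, additive errors $C/\sqrt n$ below can be absorbed into $r$.

**Hidden points.** Let $F$ be the empirical law of $2n$ independent uniform points, and generate the sample by drawing $n$ indices with replacement. Condition on those indices, on the locations of a set of $n$ points chosen from the indices to include all sampled ones, and on the procedure's internal randomness. The output is now fixed, while the other $n$ points remain independent and uniform.

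By averaging, there are a deterministic law $F_0$ and a deterministic output such that (1) holds for

$$
F=(F_0+\lambda_n)/2
$$

on an event $\Omega$ of probability at least $3/4$ over $\lambda_n$. Put $Z=\lambda_n-\lambda$.

### D.1 Part 1

Let $\mathcal F$ be the increasing 1-Lipschitz functions, further restricted to convex ones for $\mathcal A$. For each fixed $f\in\mathcal F$, Chebyshev's inequality shows that $|Zf|\le C/\sqrt n$ somewhere on $\Omega$. Hence, deterministically,

$$
|U(f)-(F_0+\lambda)f/2|\le r+C/\sqrt n .
$$

It follows that $\sup_{\mathcal F}|Zf|\le4r+C/\sqrt n$ on $\Omega$. This supremum has variance at most $C/n$ by bounded differences, so its expectation is at most $4r+C/\sqrt n$.

For $\mathcal A$, conclude by (11). For $\mathcal M$, note that $(g+\ell)/2\in\mathcal F$ for every 1-Lipschitz $g$, and use Kantorovich duality and Fact 2. ∎

### D.2 Part 2

The deterministic output is now a law $G$. Put $\Phi=2G-F_0-\lambda$. On $\Omega$, we have $\Phi f\ge Zf$ for all increasing $f$, and $\Phi\ell\le2r+Z\ell$. Chebyshev's inequality, used as above, gives the deterministic bounds

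$$
\Phi\ell\le2r+C/\sqrt n,\qquad \Phi f\ge-C/\sqrt n, \tag{13}
$$

the second for every increasing $f$ with $|f|\le3$ on the square.

For $t\in[0,1/2]$, let $S_t$ be the maximum of $Z(t\mathbf 1+A)$ over upper subsets $A$ of $[0,1/2]^2$. A maximizer is generated by a subset of the points in $[t,t+1/2]^2$, translated by $-t\mathbf 1$. Select one by a fixed measurable rule applied to the translated points, and let $A_t$ be the upper set it generates in the plane. The law of $A_t$ does not depend on $t$.

Let $\gamma=(\log n)^{3/4}/\sqrt n$. Reflection and complementation show that the two one-sided suprema of $\lambda_n-\lambda$ in Fact 3 have the same law. Conditioning on the number of points in the smaller square therefore gives $\mathbb ES_t\ge c\gamma-C/\sqrt n$. By bounded differences, $\mathrm{Var}(S_t)\le1/n$. Hence $\mathbb E[S_t1_\Omega]\ge c\gamma-C/\sqrt n$.

Outside the smaller square, $t\mathbf 1+A_t$ is a union of at most two quadrants. Such unions form a VC class, so $\mathbb E|Z(t\mathbf 1+A_t)-S_t|\le C/\sqrt n$. Using $\Phi\ge Z$ on upper sets on $\Omega$, and (13) off $\Omega$, we get

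$$
\mathbb E\,\Phi(t\mathbf 1+A_t)\ge c\gamma-C/\sqrt n .
$$

Integrating over $t$ gives $\Phi g\ge c\gamma-C/\sqrt n$ for the deterministic function

$$
g(x)=\int_0^{1/2}\Pr(x-t\mathbf 1\in A_0)\,dt .
$$

This function is increasing and satisfies $g(x+s\mathbf 1)\le g(x)+s$ for $s\ge0$. So $\ell-g$ is increasing. By (13),

$$
2r+C/\sqrt n\ \ge\ \Phi\ell\ =\ \Phi g+\Phi(\ell-g)\ \ge\ c\gamma-C/\sqrt n .\qquad∎
$$

### D.3 Part 3

If $L<100$, the claim follows from Part 1. Otherwise let $m=\lceil(100n/L)^{1/(d-1)}\rceil$, $M=m^{d-1}$ and $h=1/(dm)$. Let $F$ be uniform on the $M$ points

$$
z_u=h\Big(u_1,\dots,u_{d-1},\ (d-1)m-\sum_iu_i\Big),\qquad u\in\{1,\dots,m\}^{d-1}.
$$

These lattice points have equal coordinate sums. Hence the lower set $D_u=\{x\le z_u+(h/2)\mathbf 1\}$ contains only $z_u$ among them.

Let $F_u$ halve the mass of $z_u$ and spread the removed mass evenly over the other points. Then $\mathrm{KL}(F\|F_u)\le(\log2)/M$. Call $u$ *bad* if $G(D_u)>1/(2M)$. Under sampling from $F_u$, this has probability at most $\delta$. By data processing, its probability under sampling from $F$ is at most

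$$
\frac{n\,\mathrm{KL}(F\|F_u)+\log2}{L}\le0.02 .
$$

By Markov's inequality and $\delta\le1/4$, with positive probability under $F$, condition (2) holds and at most half of the indices are bad.

On that event, take a coupling $X\le Y$ with $X\sim F$ and $Y\sim G$. For each $u$ that is not bad, $\Pr(X=z_u,\,Y\notin D_u)\ge1/(2M)$. On each of these disjoint events, $\ell(Y)-\ell(X)\ge h/2$. Therefore

$$
r\ge G\ell-F\ell\ge h/8\ge c\,(L/n)^{1/(d-1)}.\qquad∎
$$
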